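\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Tight approximation bounds for task redistribution\\
on heterogeneous platforms with bidirectional links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to redistribute and process identical independent tasks on an
arbitrary network under the bidirectional one-port model, when each link has
the same cost in both directions. Let $p$ be the number of processors, $h$ the
number of distinct link costs, and $\rho$ the quotient of the largest link cost
by the smallest.

We determine the best polynomial-time approximation ratio for the makespan, up
to a constant factor, in terms of each parameter. It is $\Theta(h)$ unless
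$\mathrm{P}=\mathrm{NP}$. It is $\Theta(\log p)$, and $\Theta(\log\rho)$,
unless $\mathrm{NP}\subseteq\mathrm{DTIME}(\nu^{O(\log\log\log\nu)})$. Assuming
only $\mathrm{P}\neq\mathrm{NP}$, no ratio $O((\log p)^{1-\varepsilon})$ is
possible. The lower bounds hold on networks of maximum degree three with a
single loaded processor. The upper bounds hold for all initial loads and all
processor speeds.

Without any complexity assumption, we also show that the worst-case ratio of
the optimal makespan to the congestion plus the dilation of a routing is
$\Theta(\log p)$.
\end{abstract}

\noindent\textbf{Keywords:} master-slave platform, scheduling, data
redistribution, one-port model, independent tasks, hardness of approximation.

\section{Introduction}

We consider processors that hold unequal numbers of identical, independent
tasks. Tasks may be moved through the network while computation goes on, and
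the aim is to finish all of them as early as possible. Each processor sends at
most one task and receives at most one task at a time. Links may differ from
one another, but each is equally fast in both directions.

Marchal, Rehn, Robert, and Vivien~\cite{MRRV} studied this problem on stars.
They proved it strongly NP-complete, and solved it when all links have the same
cost. Their report ends by asking for worst-case guarantees on fully
heterogeneous platforms, and for an extension to more complex networks. It also
warns that such guarantees tend to involve the quotient of the extreme platform
parameters. We ask whether this dependence is unavoidable on general networks,
and how large it has to be.

The answer is that the heterogeneity of the processors is harmless, while each
distinct link cost adds a constant to the best possible ratio. With $p$, $h$
and $\rho$ as in the abstract, our results are the following.

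\begin{center}
\begin{tabular}{|c|c|c|l|}
\hline
Parameter & Upper bound & Lower bound & Assumption for the lower bound\\
\hline
$h$ & $(1+\varepsilon)h$ & $\Omega(h)$ & $\mathrm{P}\neq\mathrm{NP}$\\
$p$ & $O(\log p)$ & $\Omega(\log p)$ &
 $\mathrm{NP}\not\subseteq\mathrm{DTIME}(\nu^{O(\log\log\log\nu)})$\\
$\rho$ & $O(1+\log\rho)$ & $\Omega(\log\rho)$ &
 $\mathrm{NP}\not\subseteq\mathrm{DTIME}(\nu^{O(\log\log\log\nu)})$\\
\hline
\end{tabular}
\end{center}

\noindent Under $\mathrm{P}\neq\mathrm{NP}$ alone, the last two lower bounds
hold with exponent $1-\varepsilon$.

The lower bounds are the main contribution. They already apply to the pure
communication problem of moving identical tasks from one processor to another.
They concern general networks and say nothing about stars or trees.

Two difficulties have to be overcome. First, the tasks are identical and the
links are bidirectional, so no route can be imposed on a task. Wherever two
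streams of tasks compete for a port, a task can also change streams, and even
travel backwards. We answer this with a nested layout in which a change of
stream meets the same kind of obstacle as the intended route. Second, a schedule
that accepts delays can group its transfers into large batches, and then hide
the fast transfers behind the slow ones. To obtain tight bounds we must prevent
this. We do so by placing a smaller copy of the whole construction in front of
every group of slow links, where it limits the rate at which batches can form.

Section~\ref{sec:related} discusses related work. The model is defined in
Section~\ref{sec:framework}, the lower bounds are proved in
Section~\ref{sec:hard}, and the matching algorithm is given in
Section~\ref{sec:algo}. Section~\ref{sec:cd} compares the optimal makespan with
congestion and dilation.

\section{Related work}
\label{sec:related}

Three lines of research are relevant.

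\textsc{Master-slave tasking} is the case of a single loaded processor. Dutot
solved it on chains and spiders~\cite{Dutot03} and proved it NP-hard on
trees~\cite{Dutot05}. On general networks, the optimal steady-state throughput
is given by a linear program~\cite{Banino}. The throughput describes the
makespan only when the number of tasks is large compared with the platform. The
hardness results that we know of in this literature, including that
of~\cite{MRRV}, concern exact solutions.

\textsc{Flows over time} model identical items on links with independent
capacities. In that setting the quickest transshipment can be found in
polynomial time~\cite{HT}. Logarithmic hardness appears in directed networks
when the flow must be confluent~\cite{GKQ}. We place no such restriction on the
routes. Our algorithm uses a condensed time-expanded network. It takes from
Fleischer and Skutella~\cite{FS07} the idea of delaying successive hops and then
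averaging over a time shift.

\textsc{Shop scheduling and packet routing} supply the closest results. With
unit-time links and prescribed paths, there is always a schedule whose length is
linear in congestion plus dilation~\cite{LMR}. Feige and
Scheideler~\cite{FS02} showed that this fails for acyclic job shops, because
jobs working at very different frequencies obstruct each other. Mastrolilli and
Svensson~\cite{MS} turned this effect into hardness of approximation by letting
a graph decide which jobs meet. We use both ideas. Recently Ma, Hu, Chen, Lin,
and Zhang~\cite{Ma} proved, under $\mathrm{P}\neq\mathrm{NP}$, thresholds
$\Theta(\log m)$ and $\Theta(h)$ for flow shops with $m$ machines and $h$
distinct processing times. Their algorithm interleaves batches of operations of
equal length, as ours does. All these lower bounds rely on each job having its
own prescribed sequence of machines, so they do not transfer to identical tasks
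with free routes.

\section{Redistribution of independent tasks on general platforms}

\subsection{Framework}
\label{sec:framework}

A \emph{platform} is an undirected graph on $p\geq2$ processors, with at least
one link. Processor $v$ initially holds $L_v$ tasks and needs $w_v>0$ time units
to process one. A \emph{transfer} of one task over a link $e$, in either
direction, takes $c_e>0$ time units and cannot be interrupted. The $w_v$ and
$c_e$ are rational. A task must be completely received before it is forwarded or
processed. It may wait on any processor, and communication overlaps computation.

We use the bidirectional one-port model of~\cite{MRRV}. Each processor has a
sending port and a receiving port. \emph{Of two transfers that share a port, one
must end no later than the other starts.} A processor that only communicates is
modeled by a large $w_v$.

\begin{definition}[Redistribution problem]
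Given a platform and its initial loads, find a schedule of transfers and
computations that processes all tasks with minimum makespan. This minimum is
denoted by $\OPT$.
\end{definition}

We can always assume that each task follows a simple path, since a closed
subwalk can be replaced by waiting. Logarithms are in base $2$, and $\alpha(H)$
is the largest size of an independent set of a graph $H$.

\subsection{Inapproximability of the general problem}
\label{sec:hard}

\begin{theorem}
\label{th:hard}
There is a constant $\gamma>0$ such that the following statements hold, even for
platforms of maximum degree three with a single loaded processor, whose load is
written in unary.
\begin{enumerate}
\item[(i)] For every fixed $h$, no polynomial-time algorithm has ratio
$\gamma h$ on platforms with at most $h$ distinct link costs, unless
$\mathrm{P}=\mathrm{NP}$.
\item[(ii)] For every fixed $0<\varepsilon<1$, no polynomial-time algorithm has
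ratio $O((\log p)^{1-\varepsilon})$ or $O((\log\rho)^{1-\varepsilon})$, unless
$\mathrm{P}=\mathrm{NP}$.
\item[(iii)] No polynomial-time algorithm has ratio $\gamma\log p$ or
$\gamma\log\rho$, unless
$\mathrm{NP}\subseteq\mathrm{DTIME}(\nu^{O(\log\log\log\nu)})$.
\end{enumerate}
In (ii) and (iii), the guarantee is required only for sufficiently large $p$ or
$\rho$.
\end{theorem}

The reduction starts from the following known result. It is the derandomized
graph product of Alon, Feige, Wigderson, and Zuckerman~\cite{AFWZ}, with expander
walks of length $O(\log g)$, applied to the bounded-degree instances given by
the PCP theorem~\cite{ALMSS}.

\begin{lemma}[\cite{AFWZ,ALMSS}]
\label{lem:afwz}
There is an integer $q\geq7$ with the following property. Given a 3-SAT formula
of size $\nu$ and a power of two $g\geq2$, one can construct in time
$(\nu g)^{O(1)}$ a graph $H$ with $n$ vertices and maximum degree at most
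$g^q-2$, and an integer $1\le a\leq n$, such that $\alpha(H)\geq a$ if the
formula is satisfiable, and $\alpha(H)\leq a/(48g)$ otherwise.
\end{lemma}

\subsubsection{Gadgets with free links}

It is convenient to allow \emph{free} links, of cost $0$. They obey the one-port
rule as stated above. Thus two free transfers never conflict, but a free
transfer cannot use a port at an instant strictly inside another transfer on
that port.

\begin{definition}[Gadget]
A gadget $G$ is an undirected network with two non-adjacent terminals $s$ and
$t$. Its positive costs are powers of two and are at most $1$. The terminals,
and all nodes of degree more than three, have only free links. We write $F_G(W)$
for the largest number of tasks that can be moved from $s$ to $t$ within time
$W$.
\end{definition}

Reversing time exchanges senders and receivers, so $F_G$ is the same in both
directions. The next lemma eliminates the free links.

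\begin{lemma}
\label{lem:platform}
Let $G$ be a gadget with $p_0$ nodes whose smallest positive cost is $\delta$.
Let $M,b\geq1$ be integers and $\beta\geq1$. There is an instance with $2bM$
tasks, all on one processor, with maximum degree three, and with
\[
p_0\le p\leq p_0^2,\qquad h\leq2+\log(1/\delta),\qquad
p_0\le\rho\leq 2bMp_0^2/\delta,
\]
such that $F_G(1)\geq M$ implies $\OPT\leq6b$, and $F_G(\beta)\leq bM$ implies
$\OPT>\beta$.
\end{lemma}

\begin{proof}
Replace each node of degree more than three by a path of free links, with one
node for each of its former links. All transfers at these nodes are free, so
$F_G$ does not change. Let $p$ be the new number of nodes. Put $X=2bM$ tasks on
$s$ and give the free links the cost $\delta/(Xp)$. Set $w_t=1/X$, and
$w_v=2\beta$ for $v\neq t$.

Suppose that $F_G(1)\geq M$. By repetition, $X$ tasks can cross $G$ within time
$2b$, along simple paths. All costs are multiples of $\delta$, so the schedule
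stays valid when its start times are rounded down to multiples of $\delta$. Now
start at $2\sigma+\delta$ each positive transfer that started at $\sigma$. If its
cost is $c$, it lies within $[2\sigma+\delta,2(\sigma+c)]$. Perform the formerly
free transfers of instant $\sigma$ one after another in
$[2\sigma,2\sigma+\delta]$, respecting the order of each path. They fit, because
there are at most $Xp$ of them. This gives a valid schedule of makespan at most
$4b+\delta+1\leq6b$.

Conversely, a schedule of makespan at most $\beta$ must process all tasks on
$t$. Shrinking each formerly free transfer to its starting instant shows that
$F_G(\beta)\geq X>bM$.
\end{proof}

\subsubsection{Amplification of the gap}

By Lemma~\ref{lem:platform}, the gap of a gadget is measured by $\beta/b$. The
following proposition multiplies this quantity by $g$.

\begin{proposition}
\label{prop:amp}
Let $G$ be a gadget with $p_0$ nodes and positive costs at least $\delta$, and
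let $M\geq1$ be an integer. Let $\beta\geq b\geq1$ and $D,g\geq2$ be powers of
two. Let $H$ be a graph with $n$ vertices and maximum degree at most $D-2$, and
let $1\leq a\leq n$ be an integer. Put
\[
d=2D^3\beta/b,\qquad r=16D^2b,\qquad N=r^d,\qquad \mu=D^dM,\qquad M'=4DNad\mu .
\]
There is a gadget $G'$, with $p_0'$ nodes and positive costs at least
$\delta/(8DN)$, such that $p_0'+M'\leq n(rD)^{O(d)}(p_0+M)$ and:
\begin{enumerate}
\item[(a)] if $F_G(1)\geq M$ and $\alpha(H)\geq a$, then $F_{G'}(1)\geq M'$;
\item[(b)] if $F_G(\beta)\leq bM$ and $\alpha(H)\leq a/(48g)$, then
$F_{G'}\bigl(\frac{\beta}{32D}\bigr)\leq\frac{b}{32Dg}\,M'$.
\end{enumerate}
It can be constructed in time polynomial in the above bound on $p_0'+M'$.
\end{proposition}

The idea is as follows. Tasks can advance by using any of $d$ classes of links,
whose costs grow geometrically. At each step they choose a vertex $v$ of $H$,
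make a slow transfer into a path associated with each neighbor of $v$, and
leave along the path associated with $v$. If the chosen vertices are
independent, all classes can work together. Otherwise the slow transfers block
the faster tasks, and only a small share of the classes is useful at any time.

\paragraph{Reduction.}
We describe a network $\widehat G$. The gadget $G'$ is obtained from it by
dividing all costs by $8DN$. For each \emph{class} $j\in\{0,\dots,d-1\}$, let
\[
c_j=r^j,\qquad m_j=D^{d-j}.
\]
A \emph{throttle} of class $j$ consists of $m_j$ copies of $G$ that share their
two terminals, with all costs multiplied by $c_j$.

The network has \emph{hubs} $P_x$, indexed by the integers. All $P_x$ with
$x\leq0$ are the same node $s$, and all $P_x$ with $x\geq N$ are the same node
$t$. The other nodes are divided into $2N$ disjoint \emph{blocks}, numbered
$x=1,\dots,2N$. Block $x$ consists of wires and lanes.

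\emph{Wires.} For each vertex $u$ of $H$, the block contains a path of free
links, the \emph{wire} $u$. Its right end is joined to $P_x$ by a free link. For
each word $z$ of length at most $d$ over $\{1,\dots,D\}$, we define a
\emph{segment} $S_u(z)$. If $|z|=d$, it is a single node. Otherwise it is the
concatenation
\[
S_u(z)\;=\;S_u(z1),\ \text{site},\ S_u(z2),\ \text{site},\ \dots,\
\text{site},\ S_u(zD).
\]
The wire is the segment of the empty word. The $D-1$ \emph{sites} in this
formula are short paths, called the sites of $z$ on wire $u$. The $S_u(z\iota)$
are the \emph{children} of $z$ on wire $u$. One site of $z$ is a single
\emph{landing node}. One site is given to each neighbor $v$ of $u$, for the bank
described next. Any remaining site is a single node.

\emph{Banks.} Let $j=|z|<d$. The \emph{bank} of $(v,z)$ on wire $u$ is built as
follows. Its site is a path of $m_jM$ \emph{receiving nodes}, followed by one
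\emph{outlet}. Each receiving node is joined to its own private node by a
\emph{bank link} of cost $c_j$. The private nodes are joined by free links to a
common \emph{feeder}. The private nodes and the feeder are not on the wire.

\emph{Lanes.} For each vertex $v$ and each word $z$ of length $j<d$, the block
has a \emph{lane} $(v,z)$ of class $j$. If $u_1,\dots,u_k$ are the neighbors of
$v$, the lane is the chain
\[
P_{x-c_j}\to\text{throttle}\to\text{bank on }u_1\to\text{throttle}\to\cdots\to
\text{bank on }u_k\to\text{throttle}\to\text{landing node}.
\]
Here the throttles have class $j$, the banks are those of $(v,z)$, and the
landing node is that of $z$ on wire $v$. Each throttle has the preceding hub or
outlet as one terminal, and the following feeder or landing node as the other.
The arrows only indicate the intended direction, since all links are
undirected.

Hubs, feeders, outlets and landing nodes have only free links. Receiving nodes
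have degree three and private nodes have degree two. Hence $G'$ is a gadget. A
block contains at most $ndD^{d+1}$ copies of $G$ and $O(ndD^{d+1}M)$ other nodes.
This gives the stated size and construction time. We will often use that there
are $D^j$ words of length $j$, and that $D^jm_jM=\mu$.

\paragraph{From an independent set to a schedule.}
We prove (a). Let $I$ be an independent set of size $a$. Only the lanes $(v,z)$
with $v\in I$ are used.

In a lane of class $j$, the tasks move in batches of $m_jM$. Each throttle and
each bank is crossed in one interval $[kc_j,(k+1)c_j]$, with $k$ an integer. For
a throttle this is possible because $F_G(1)\geq M$. In a bank, the tasks go to
the private nodes at time $kc_j$, cross the bank links in parallel, and move
along the site to the outlet at time $(k+1)c_j$. These free transfers occur at
the endpoints of the slow ones, so they are allowed. From the landing node, the
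batch goes instantly along wire $v$ to the hub. This is allowed because the
banks on wire $v$ belong to neighbors of $v$, and are therefore unused.

Thus the lane accepts a batch every $c_j$ time units and delivers it within
$2Dc_j$. Different lanes do not conflict.

Fix $v\in I$, a word $z$ of length $j$, and $x_0\in\{-c_j+1,\dots,0\}$. Send
batches through the lanes $(v,z)$ of blocks $x_0+c_j,\ x_0+2c_j,\dots$, until
they reach $t$. There are at most $2N/c_j$ such lanes, so the trip takes at most
$4DN$. Different triples $(v,z,x_0)$ use different lanes. Release one batch for
each triple at each of the times $0,c_j,\dots,4DN-c_j$. By time $8DN$, the number
of tasks delivered is
\[
\sum_{j=0}^{d-1}a\cdot D^j\cdot c_j\cdot\frac{4DN}{c_j}\cdot m_jM=4DNad\mu=M'.
\]
This proves (a).

\paragraph{Bounding an arbitrary schedule.}
We now assume the hypotheses of (b). Since $\alpha(H)\geq n/D$, we have
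\begin{equation}
\label{eq:n}
n\leq\frac{Da}{48g}.
\end{equation}
Put $A=\beta/2$ and $W=AN/2$. Time $W$ in $\widehat G$ corresponds to time
$\beta/(32D)$ in $G'$. Consider a schedule that moves $X$ tasks from $s$ to $t$
in $\widehat G$ during $[0,W]$, along simple paths.

Give the hub $P_x$ the height $\min(\max(x,0),N)$. Cut each path at its hubs.
Each piece runs through a single block $x$. Call it a \emph{crossing} if it ends
at a greater height than it starts. No hub adjacent to block $x$ is higher than
$P_x$. Hence a crossing starts by traversing the first throttle of some lane
$(v,z)$. We say that it belongs to this lane, has class $j=|z|$, and has
\emph{weight} $c_j$. It gains at most $c_j$ in height.

A crossing of class $j$ is \emph{quick} if it lasts at most $Ac_j$. The crossings
of one task have total weight at least $N$. Those that are not quick have total
weight at most $W/A=N/2$. Therefore
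\begin{equation}
\label{eq:weight}
\text{the quick crossings have total weight at least }XN/2.
\end{equation}

For class $j$, divide $[0,W]$ into the $N/(2c_j)$ \emph{slots}
$[kAc_j,(k+1)Ac_j]$. Assign each quick crossing of class $j$ to a slot $k$ in
which it starts. It then takes place within the \emph{window}
\[
J_{j,k}=[kAc_j,(k+2)Ac_j],
\]
whose length is $\beta c_j$. Since $F_G(\beta)\leq bM$, at most $m_jbM$ tasks
traverse a given throttle of class $j$ in a given direction within this window.
In particular,
\begin{equation}
\label{eq:throttle}
\text{a lane of class $j$ has at most $m_jbM$ quick crossings in each slot.}
\end{equation}

We now fix a block and bound the weight of its quick crossings. A segment is
\emph{blocked} during a window $J$ if one of its receiving nodes receives, over
its bank link, a transfer whose time interval contains $J$ in its interior. For
$|z|=j$, a wire $u$ is \emph{open for $(z,k)$} if at least one child of $z$ on
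wire $u$ is not blocked during $J_{j,k}$.

Consider a quick crossing of lane $(v,z)$, with class $j$ and slot $k$. We call
it
\begin{itemize}
\item \emph{deviating}, if it traverses a throttle of class greater than $j$;
\item \emph{exposed}, if it crosses a bank link of $(v,z)$ into a receiving node
on a wire that is open for $(z,k)$;
\item \emph{isolated}, if wire $v$ is open for $(z,k)$, and no wire of a neighbor
of $v$ is open for $(z,k)$.
\end{itemize}

\begin{lemma}
\label{lem:cases}
Every quick crossing is deviating, exposed, or isolated.
\end{lemma}

\begin{proof}
Suppose that the crossing is not deviating, and put $J=J_{j,k}$. It ends at a hub
other than its starting hub, so it must leave the nodes of its lane. The only
links that allow this are the wire links at the ends of the lane's sites. Hence
it first leaves the lane at a site on some wire $u$, where $u$ is $v$ or a
neighbor of $v$. It then enters a child $S=S_u(z\iota)$.

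We show that $S$ is not blocked during $J$. Let $Y$ consist of the nodes of $S$,
together with the feeders and private nodes of the banks in $S$. The links
leaving $Y$ are the wire links at the two ends of $S$, and links into throttles
of class greater than $j$. A simple path that enters a throttle must traverse
it. So our task stays in $Y$ until it has gone from one end of $S$ to the other.

Suppose that a receiving node $f$ of $S$ receives a transfer whose interval
contains $J$ in its interior. The links of the bank of $f$ then cost more than
$|J|$, so our task uses none of them. Once these links are removed, $f$
separates the two ends of $S$ within $Y$. Hence $f$ receives our task during
$J$, which violates the one-port rule. So $S$ is not blocked, and wire $u$ is
open for $(z,k)$.

Within the lane, the links of each bank separate the earlier part from the site
of that bank and from everything after it. If $u\neq v$, the task has therefore
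crossed a bank link into wire $u$, and the crossing is exposed. If $u=v$, it has
crossed a bank link into the wire of every neighbor of $v$. The crossing is then
exposed if one of these wires is open, and isolated otherwise.
\end{proof}

We bound the total weight of each of the three kinds by
\[
B=\frac{dNab\mu}{96g}.
\]

\begin{lemma}
\label{lem:dev}
The deviating crossings of a block have total weight at most $B$.
\end{lemma}

\begin{proof}
Charge a deviating crossing of class $j$ to its traversal of a throttle of class
$i>j$. The charge is $c_j\leq c_i/r$. The traversal lasts at most $Ac_i$, so it
lies in one of the $N/(2c_i)$ windows of class $i$. The block has at most
$nD^{i+1}$ throttles of class $i$. Counting both directions, each is traversed
at most $2m_ibM$ times within a window. The total charge is thus at most
\[
\sum_{i}nD^{i+1}\cdot\frac{N}{2c_i}\cdot2m_ibM\cdot\frac{c_i}{r}
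\;\leq\;\frac{dnDNb\mu}{r}.
\]
This is at most $B$, by~\eqref{eq:n} and $r\geq2D^2$.
\end{proof}

\begin{lemma}
\label{lem:iso}
The isolated crossings of a block have total weight at most $B$.
\end{lemma}

\begin{proof}
Fix $z$ and $k$. The vertices $v$ whose lane $(v,z)$ has an isolated crossing in
slot $k$ form an independent set of $H$. By~\eqref{eq:throttle}, the total
weight is at most
\[
\sum_jD^j\cdot\frac{N}{2c_j}\cdot\alpha(H)\cdot m_jbM\cdot c_j
=\frac{dN\alpha(H)b\mu}{2}\leq B.\qedhere
\]
\end{proof}

The last bound is the central one. It does not grow with the number of classes,
except through our choice of $N$.

\begin{lemma}
\label{lem:exp}
The exposed crossings of a block have total weight at most $4D^2n\mu W$, which
is at most $B$.
\end{lemma}

\begin{proof}
For each exposed crossing of a lane $(v,z)$, choose one of its bank transfers
that makes it exposed. Let $u$ be the wire that receives this transfer. Choose
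also a child $S_u(z\iota)$ that is not blocked during the window of the
crossing. We label the transfer with $u$ and $z\iota$.

Fix a wire $u$ and a word $\omega$ of length $d$. Let $\mathcal T(u,\omega)$ be
the family of chosen transfers on wire $u$ whose label $z\iota$ is a prefix of
$\omega$. Give a transfer of class $j$ the \emph{mass} $c_j/m_j$. We claim that
\begin{equation}
\label{eq:mass}
\mathcal T(u,\omega)\text{ has total mass at most }4DMW.
\end{equation}

Scan the family by non-increasing duration. Keep a transfer if its closed time
interval is disjoint from those already kept. The kept intervals have total
length at most $W$. Every member of the family meets a kept interval that is at
least as long. So it suffices to fix a kept interval $E$, of class $i$, and to
show that the members of class at most $i$ that meet $E$ have mass at most
$4DMc_i$.

The members of class $i$ are all received at sites of the prefix of $\omega$ of
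length $i$. These sites have at most $Dm_iM$ receiving nodes. Each node receives
at most three transfers of duration $c_i$ that meet $E$. These members therefore
have mass at most $3DMc_i$.

Consider next a member of class $j<i$ that meets $E$. Its label $z\iota$ is the
prefix of $\omega$ of length $j+1\leq i$. Hence the transfer of $E$ is received
inside the segment $S_u(z\iota)$. This segment is not blocked during the window
$J$ of the member, so $J$ is not contained in the interior of $E$. As $J$ meets
$E$, it contains an endpoint of $E$.

An instant lies in at most three windows of class $j$, so only six slots are
possible. At most $D$ lanes have a bank at a site of $z$ on wire $u$.
By~\eqref{eq:throttle}, there are at most $6Dm_jbM$ such members, with mass at
most $6DbMc_j$. Summing over $j<i$ gives at most $12DbMc_i/r\leq DMc_i$. This
proves~\eqref{eq:mass}.

A chosen transfer of class $j$ belongs to $\mathcal T(u,\omega)$ for exactly
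$D^{d-j-1}=m_j/D$ words $\omega$. It thus contributes $c_j/D$ to the sum of the
masses of all families. By~\eqref{eq:mass}, the exposed crossings have total
weight at most
\[
D\cdot n\cdot D^d\cdot4DMW=4D^2n\mu W=D^2n\mu\beta N.
\]
By~\eqref{eq:n} and $2D^3\beta=db$, this is at most $B$.
\end{proof}

There are $2N$ blocks. From~\eqref{eq:weight} and
Lemmas~\ref{lem:cases}--\ref{lem:exp} we obtain $XN/2\leq2N\cdot3B$. Hence
\[
X\leq12B=\frac{dNab\mu}{8g}=\frac{b}{32Dg}\,M'.
\]
This proves (b), and completes the proof of Proposition~\ref{prop:amp}. \qed

\subsubsection{Proof of Theorem~\ref{th:hard}}
\label{sec:iterate}

We apply Proposition~\ref{prop:amp} repeatedly. The gains $g$ decrease from step
to step, so that the number of steps is small and the last steps dominate the
size.

\paragraph{Choice of the parameters.}
Let $K\geq2$ be a power of two, and let $q$ be as in Lemma~\ref{lem:afwz}. Put
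$R_1=K$. As long as $R_i>1$, put
\[
g_i=2^{\lceil(\log R_i)/(6q)\rceil},\qquad D_i=g_i^q,\qquad R_{i+1}=R_i/g_i.
\]
The $R_i$ are distinct powers of two, and
\begin{equation}
\label{eq:R}
\log R_{i+1}\leq\Bigl(1-\frac1{6q}\Bigr)\log R_i.
\end{equation}
So the sequence reaches $R_{\ell^*+1}=1$ after $\ell^*=O(1+\log\log K)$ steps.
For $1\leq i\leq\ell^*+1$, define
\[
b_i=\prod_{l=i}^{\ell^*}32D_lg_l,\qquad\beta_i=b_iK/R_i .
\]
Then $\beta_1=b_1$, $\beta_{i+1}=\beta_i/(32D_i)$ and
$b_{i+1}=b_i/(32D_ig_i)$. Moreover $b_i\leq R_i^{q+6}$.

Let $G_1$ be a path with three links, of costs $0$, $1$, $0$, and let $M_1=1$.
Then $F_{G_1}(W)=\lfloor W\rfloor$. Given a formula of size $\nu$, we obtain
$(G_{i+1},M_{i+1})$ from $(G_i,M_i)$ by Proposition~\ref{prop:amp}. We use the
parameters $\beta_i,b_i,D_i,g_i$, and the graph that Lemma~\ref{lem:afwz} gives
for $g_i$. By induction, $F_{G_i}(1)\geq M_i$ if the formula is satisfiable, and
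$F_{G_i}(\beta_i)\leq b_iM_i$ otherwise.

\paragraph{Size of the instance.}
At step $i$, we have $r_iD_i=R_i^{O(1)}$ and
\[
d_i=2g_i^{3q}K/R_i\leq2^{3q+1}K/\sqrt{R_i}.
\]
Since the $R_i$ are distinct powers of two,
\[
\sum_id_i\log(r_iD_i)=O\Bigl(K\sum_i\frac{\log R_i}{\sqrt{R_i}}\Bigr)=O(K).
\]
Stop after $\ell$ steps, where $1\le\ell\leq\ell^*$. The number of nodes of
$G_{\ell+1}$ and the integer $M_{\ell+1}$ are at most $\nu^{O(\ell)}2^{O(K)}$.
The positive costs are at least $2^{-O(K)}$. There are at least
$r_1\geq K$ nodes.

Apply Lemma~\ref{lem:platform} to $G_{\ell+1}$. In time $\nu^{O(\ell)}2^{O(K)}$
we obtain an instance of the restricted form in the theorem. For an absolute
constant $C$, it satisfies
\[
h\leq CK,\qquad p,\rho\geq K,\qquad\log p,\ \log\rho\leq C(\ell\log\nu+K).
\]
If the formula is satisfiable then $\OPT\leq6b_{\ell+1}$, and otherwise
$\OPT>\beta_{\ell+1}$. An algorithm with ratio at most $K/(6R_{\ell+1})$ on this
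instance therefore decides the formula.

\paragraph{The three statements.}
For (i), we may assume $h\geq2C$, since otherwise $\gamma h<1$ for small enough
$\gamma$. Take $\ell=\ell^*$ and the largest power of two $K$ with $CK\leq h$.
The reduction is polynomial, and the gap is $K/6\geq h/(12C)$.

For (ii), take the least power of two $K\geq\log\nu$. Let $\ell$ be a constant
with $(1-1/(6q))^\ell\leq\varepsilon/2$, or $\ell^*$ if this is smaller. The
reduction is polynomial, and $\log p$ and $\log\rho$ are $O(K)$.
By~\eqref{eq:R}, the gap is at least $K^{1-\varepsilon/2}/6$.

For (iii), take the least power of two $K\geq\log\nu\cdot\log\log\log\nu$, and
$\ell=\ell^*=O(\log\log\log\nu)$. The reduction takes time
$\nu^{O(\log\log\log\nu)}$. Both $\log p$ and $\log\rho$ are $O(K)$, and the gap
is $K/6$. \qed

\subsection{An algorithm for scheduling on general platforms}
\label{sec:algo}

We now match the lower bounds. The initial loads are arbitrary and may be
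written in binary. A schedule is output as a list of steps, each giving a set of
simultaneously active links and the number of tasks sent over each.

\begin{theorem}
\label{th:algo}
For every $\varepsilon>0$, a schedule of makespan at most
$(1+\varepsilon)h\cdot\OPT$ can be computed in time polynomial in the input size
and in $1/\varepsilon$. A schedule of makespan
$O(\min\{\log p,\,1+\log\rho\})\cdot\OPT$ can be computed in polynomial time.
\end{theorem}

\paragraph{Principle of the algorithm.}
The platform works in rounds, and each round uses links of a single type. Once
the sequence of rounds is fixed, the choice of the transfers is essentially a
flow problem. Given a target $T$ and $0<\varepsilon\leq1$, put
\[
\Lambda=\varepsilon T,\qquad\eta=\varepsilon\Lambda/p,\qquad
\theta=\varepsilon\eta/p^2,\qquad T^+=(1+4\varepsilon)T.
\]

\begin{description}
\item[Phase 1] defines the rounds. Discard the links of cost more than $T$. The
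links of cost at most $\theta$, if any, form the \emph{fast} type, with period
$\eta$. For each other cost $c$, the links of that cost form a \emph{slow} type,
with period $c$. Let $h'\leq h$ be the number of types, or $1$ if there is none.
Each type has one round for each positive multiple of its period up to $T^+$.
This multiple is the \emph{date} of the round. Sort all rounds by date,
$\tau_1\leq\dots\leq\tau_R$, and put $\tau_0=0$.

\item[Phase 2] builds a flow network. For $0\leq i\leq R$, the node $(v,i)$
represents processor $v$ after round $i$. The node $(v,0)$ has supply $L_v$. For
each round $i$, add the arcs
\[
(v,i-1)\to(v,i),\qquad(v,i-1)\to\mathit{out}(v,i),\qquad
\mathit{in}(v,i)\to(v,i).
\]
Add also $\mathit{out}(u,i)\to\mathit{in}(v,i)$ for both orientations of each
link $\{u,v\}$ of the round's type. In a slow round, the arcs entering an
$\mathit{out}$ node or leaving an $\mathit{in}$ node have capacity $1$. In a fast
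round, we require $\sum_ec_ef_e\leq(1+2\varepsilon)\eta$ at each $\mathit{out}$
and each $\mathit{in}$ node, where $f_e$ is the flow on the arc of link $e$.

To represent computation, add nodes $[v,i]$ and arcs $(v,i)\to[v,i]$, for
$0\le i\le R$. Add arcs $[v,i]\to[v,i-1]$ of capacity
$\lfloor(T^+-\tau_i)/w_v\rfloor$, where $[v,-1]$ is a common sink. All other arcs
are uncapacitated.

\item[Phase 3] finds by linear programming a flow that brings all supplies to
the sink, or fails if there is none. It then computes an integral flow with the
same supplies, whose value on each arc is the floor or the ceiling of the
fractional value. Such a flow exists by the integrality theorem for network
flows.

\item[Phase 4] executes the rounds one after another. The tasks on the arc
$(v,i)\to[v,i]$ are handed to processor $v$ at the end of round $i$. Each
processor works whenever it has such a task.
\end{description}

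\begin{lemma}
\label{lem:exec}
If Phase 3 succeeds, we obtain a schedule of makespan at most
$(1+4\varepsilon)h'T^+$.
\end{lemma}

\begin{proof}
Rounding preserves the integral capacities. In a slow round each port is used at
most once, so the round takes one period.

In a fast round, rounding adds at most $p\theta\leq\varepsilon\eta$ to the load
of a port. Pad the $p\times p$ matrix of the values $c_ef_e$ so that all row and
column sums are $(1+3\varepsilon)\eta$. By the Birkhoff--von Neumann theorem, it
is a combination of at most $p^2$ permutation matrices, with nonnegative
coefficients that sum to $(1+3\varepsilon)\eta$. For a permutation with
coefficient $\xi$, each of its links $e$ sends $\lceil\xi/c_e\rceil$ tasks, or
all those it has left if there are fewer. This takes at most $\xi+\theta$. The
round therefore takes at most $(1+4\varepsilon)\eta$.

Hence round $i$ ends by time $\kappa\tau_i$, where $\kappa=(1+4\varepsilon)h'$.
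The tasks handed to $v$ after round $i$ or later all use the arc
$[v,i]\to[v,i-1]$, so they need at most $T^+-\tau_i$ time units. Thus $v$
finishes by $\max_i(\kappa\tau_i+T^+-\tau_i)\leq\kappa T^+$.
\end{proof}

\begin{lemma}
\label{lem:feas}
If $T\geq\OPT$, then Phase 3 succeeds.
\end{lemma}

\begin{proof}
Take an optimal schedule with simple paths. Draw one number $U$ uniformly from
$[0,\Lambda]$. Suppose that the $l$-th transfer of a task, where $l\leq p-1$,
starts at time $\sigma$ and has cost $c$. Assign it to the first round of its
type whose date is strictly greater than
\[
\tilde\sigma=(1+2\varepsilon)\sigma+l\eta+U.
\]
This date is at most $\tilde\sigma+c+\eta$. It is therefore at most the value
$\tilde\sigma$ of the task's next transfer, so the dates increase strictly along
each path. It is also at most
$(1+2\varepsilon)(\sigma+c)+2\varepsilon T\leq T^+$, so the round exists. Hand
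each task to its final processor after its last round, or at index $0$ if it
does not move. This defines a flow for each $U$. We show that the average of
these flows is feasible.

\emph{Computation.} The tasks handed to $v$ at dates at least $\tau$ are
available on $v$, in the optimal schedule, no earlier than
$(\tau-2\varepsilon T)/(1+2\varepsilon)$. Their total processing time is thus at
most
\[
T-\frac{\tau-2\varepsilon T}{1+2\varepsilon}\leq T^+-\tau .
\]
So these capacities are respected for every $U$.

\emph{Slow rounds.} Fix a port and a round of cost $c$ and date $\tau$. Put
$Q=[\tau-p\eta-\Lambda,\tau]$, an interval of length $(1+\varepsilon)\Lambda$. A
transfer of cost $c$ is assigned to this round exactly when $\tau-l\eta-U$ lies
in the interval $((1+2\varepsilon)\sigma,(1+2\varepsilon)\sigma+c]$. The
probability of this is at most the length of the part of this interval inside
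$Q$, divided by $\Lambda$.

For the transfers of our port, these intervals are separated by gaps of length
at least $2\varepsilon c$. If at most one of them meets $Q$, the expected load is
at most $1$. Suppose that $k\geq2$ of them meet $Q$, and that their parts in $Q$
have total length $Z$. Then $Z\leq2(k-1)c$ and
$Z+2\varepsilon c(k-1)\leq(1+\varepsilon)\Lambda$. Hence $Z\leq\Lambda$, and the
expected load is again at most $1$.

\emph{Fast rounds.} Define $Q$ in the same way. A transfer is assigned to the
round with probability at most $\eta/\Lambda$, and only if
$(1+2\varepsilon)\sigma\in Q$. At a given port, such transfers have total cost at
most $|Q|+\theta\leq(1+2\varepsilon)\Lambda$. The expected load is thus at most
$(1+2\varepsilon)\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:algo}]
If there is at least one task, $\OPT$ lies between $\min_vw_v$ and
$\max_vL_vw_v$. Try a geometric sequence of targets $T$, with ratio
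$1+\varepsilon$, that covers this range, and keep the best schedule. By the two
lemmas, its makespan is at most $(1+4\varepsilon)^2(1+\varepsilon)h\cdot\OPT$.
Rescaling $\varepsilon$ gives the first statement.

For the second, round each link cost up to the smallest cost times a power of
two. This at most doubles $\OPT$, and a schedule for the rounded costs is valid
for the original ones. Take $\varepsilon=1$. There are at most
$1+\lceil\log\rho\rceil$ distinct costs. Moreover the slow costs lie in
$(T/p^3,T]$, so $h'\leq1+\lceil3\log p\rceil$.
\end{proof}

\paragraph{Complexity.}
Each type has $O(p^3/\varepsilon^3)$ rounds. The number of targets, the size of
the linear programs and the length of the output are therefore polynomial in the
input size and in $1/\varepsilon$.

\section{Comparison with congestion and dilation}
\label{sec:cd}

A \emph{routing} gives each task a simple path from its initial processor to the
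one that will process it. Its \emph{congestion} is the largest total time that it
requires from one port or one processor. Its \emph{dilation} is the largest total
link cost of one path. Congestion is the quantity that steady-state scheduling
optimizes, and dilation accounts for the start-up time. With unit-time links,
the two together determine the time needed to deliver packets up to a constant
factor~\cite{LMR}. With heterogeneous one-port links they do not, even though
the tasks are identical and may be rerouted.

\begin{theorem}
\label{th:cd}
If an instance has a routing with congestion and dilation at most $T$, then
$\OPT=O(T\log p)$. For infinitely many $p$, there is an instance of maximum
degree three, with a single loaded processor, that has such a routing and
satisfies $\OPT=\Omega(T\log p)$.
\end{theorem}

\begin{proof}
For the upper bound, round the costs as in the proof of Theorem~\ref{th:algo}
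and double $T$. Take $\varepsilon=1$, so that $\Lambda=T$ and $T^+=5T$. Repeat
the assignment of Lemma~\ref{lem:feas} with $\tilde\sigma=\sigma+l\eta+U$, where
$\sigma$ is now the total cost of the earlier links of the path. The dates
increase along each path and are at most $3T$. Hence the computation capacities
are respected. A transfer falls in a given round with probability at most the
period of the round divided by $T$. The congestion bound then gives expected
load at most $1$ at each port of a slow round, and at most $\eta$ at each port of
a fast round. Lemma~\ref{lem:exec} concludes.

For the lower bound, run the construction of Section~\ref{sec:iterate} with
$\ell=\ell^*$. At step $i$, let $H$ be the complete graph on $48g_i$ vertices and
take $a=48g_i$. Its degree is at most $D_i-2$, because $q\geq7$. Since
$\alpha(H)=1$, Proposition~\ref{prop:amp}(b) applies at every step. The final
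instance has $p\leq2^{O(K)}$ and $\OPT>K$.

Now exempt the free transfers from the one-port rule. In the proof of
Proposition~\ref{prop:amp}(a), independence was needed only for the free
transfers along the wires. So that proof applies at every step, with $I$ the
whole vertex set. As $b_{\ell^*+1}=1$, it moves all the tasks of the final
instance within time $2$.

Take the paths of this relaxed schedule as a routing. The positive links
contribute at most $2$ to each port and to each path. With the costs of
Lemma~\ref{lem:platform}, the formerly free links contribute at most $1$ in
total. Processing takes time $1$. So the congestion and the dilation are at most
$3$.
\end{proof}

\section{Conclusion}

On general one-port platforms with symmetric links, approximation ratios must
depend on the heterogeneity of the links, and need not depend on that of the
processors. Unless $\mathrm{P}=\mathrm{NP}$, the right dependence on the number
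of distinct link costs is linear. Under a slightly stronger assumption, the
right dependence on their spread, and on the number of processors, is
logarithmic. Theorem~\ref{th:cd} shows unconditionally that the usual lower
bounds on the makespan can be off by the same logarithmic factor.

Three questions remain. The first is whether the tight logarithmic bounds follow
from $\mathrm{P}\neq\mathrm{NP}$ alone. Our reduction falls short of this because
each of its $O(\log\log\log\nu)$ steps multiplies the size by a power of $\nu$.
The second is the exact constant in the threshold $\Theta(h)$. The third is the
threshold on restricted topologies such as trees, since our networks make
essential use of cycles.

\end{document}
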